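\documentclass[fleqn]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dotp}[2]{\left\langle #1 , #2 \right\rangle}

\title{An Elementary Proof of the Near-Tight Margin-Based\\ Generalization Bound for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin bounds explain why Support Vector Machines (SVMs) can generalize in any dimension. Gr{\o}nlund, Kamma and Larsen proved a near-tight bound of this kind that covers both hard and soft margins. We give a self-contained proof of their theorem, in full and with explicit constants, in about one page. The proof runs the perceptron on the training set together with a few held-out points, and estimates in two ways the probability that all held-out points are misclassified. It uses no concentration inequality, no Gaussian variables and no PAC-Bayes theorem.
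\end{abstract}

\section{Introduction}
A \emph{Support Vector Machine (SVM)} \cite{CV95} learns from labeled points $(x,y)\in\R^d\times\{-1,1\}$ a vector $w$ of norm at most one, and labels a new point $x$ by the sign of $\dotp{x}{w}$. It looks for a $w$ whose \emph{margins} $y\dotp{x}{w}$ are large, either on every training point (hard margin) or on most of them (soft margin). When kernels are used, $d$ may be huge or infinite, and bounds based on the VC-dimension say nothing. Margin-based generalization bounds replace $d$ by $(R/\theta)^2$, where $R$ is the radius of the data and $\theta$ is the margin. This paper shows that a near-tight bound of this kind follows from a short counting argument.

\subsection{Previous Generalization Bounds}
Throughout, $X$ is the ball of radius $R>0$ about the origin in $\R^d$, $\D$ is an arbitrary distribution over $X\times\{-1,1\}$, and $S\sim\D^m$ is the training set. The out-of-sample error and the in-sample margin error of $w$ are
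\[
\Loss_\D(w)=\Pr_{(x,y)\sim\D}[y\dotp{x}{w}\le 0]
\qquad\text{and}\qquad
\Loss_S^\theta(w)=\frac1m\,\bigl|\{(x,y)\in S: y\dotp{x}{w}\le\theta\}\bigr| ,
\]
where points of $S$ are always counted with multiplicity.

The classic bounds are due to Bartlett and Shawe-Taylor \cite{BST99}, Bartlett and Mendelson \cite{BM02}, and McAllester \cite{McA03}. Gr{\o}nlund, Kamma and Larsen improved on them over a wide range of parameters with the following theorem, for which they also gave nearly matching lower bounds.

\begin{theorem}[{Gr{\o}nlund, Kamma and Larsen \cite[Theorem 2]{GKL20}}]\label{thm:gkl}
Let $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\D^m$, all $w$ with $\|w\|_2\le1$ and all $\theta>0$ satisfy
\[
\Loss_\D(w)\le\Loss_S^\theta(w)+O\left(\frac{(R/\theta)^2\ln m+\ln(1/\delta)}{m}+\sqrt{\frac{(R/\theta)^2\ln m+\ln(1/\delta)}{m}\cdot\Loss_S^\theta(w)}\right).
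\]
\end{theorem}

The original proof projects the data with a Gaussian matrix, rounds the projected hyperplane at random to a grid, and applies Chernoff bounds on the grid. Larsen and Schalburg \cite{LS25} extended this into a considerably longer argument that determines the optimal logarithmic factors.

The simplest earlier proof we know is that of Biggs and Guedj \cite[Section 3]{BG22}, which follows Langford and Shawe-Taylor \cite{LST02}. It adds Gaussian noise to $w$, computes the relative entropy between two Gaussians, and invokes the PAC-Bayes theorem. It then removes the noise with a Gaussian tail bound and inverts the binary relative entropy. The uniformity over $w$ comes from the PAC-Bayes theorem, whose own proof needs a change-of-measure inequality, the convexity of relative entropy, and an exponential moment bound for the binomial distribution.

A third route goes through covering numbers. Zhang \cite{Zha02} bounded the $\ell_\infty$ covering numbers of linear classes using mistake bounds from online learning. Cortes, Mohri and Suresh \cite{CMS21} turn such covering numbers into bounds shaped like Theorem~\ref{thm:gkl}. That step takes a symmetrization of normalized deviations, which rests on a delicate binomial inequality \cite{GM14}, followed by a concentration bound.

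Closest to our argument is a recent proof of H{\o}gsgaard \cite{Hog26}, for voting classifiers with \emph{zero} in-sample margin error. He replaces the classic ghost sample \cite{VC71} by a small one in which every point is misclassified, and counts the possible ghost samples through Rademacher complexity and Sauer's lemma. Held-out sets consisting only of errors are also used, again in the realizable case, by Zhivotovskiy \cite{Zhi17} for compression schemes and by Hanneke and Kontorovich \cite{HK26} for the maximum margin hyperplane.

\subsection{Our Contributions}
We prove the following explicit form of Theorem~\ref{thm:gkl} from first principles.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\D^m$, all $w$ with $\|w\|_2\le1$ and all $\theta>0$ satisfy
\[
\Loss_\D(w)\le\Loss_S^\theta(w)+\frac{5t_k}{m}+2\sqrt{\frac{t_k}{m}\cdot\Loss_S^\theta(w)}\;,
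\]
where $k=\lceil 4(R/\theta)^2\rceil$ and $t_k=2k\ln(3m)+\ln(1/\delta)$.
\end{theorem}

This contains Theorem~\ref{thm:gkl}. If $\theta\le R$ and $m\ge2$, then $t_k\le30(R/\theta)^2\ln m+\ln(1/\delta)$. If $\theta>R$, then $\Loss_S^\theta(w)=1$ and there is nothing to prove.

Two ingredients of the proof are borrowed, and both are proved in full below. One is the perceptron argument of Novikoff \cite{Nov62}, used to build a cover as in \cite{Zha02}. The other is the ghost sample of errors from \cite{Hog26}. What is new, as far as we know, is that such a ghost sample also handles \emph{nonzero} margin error. Requiring every ghost point to be an error looks wasteful, but it yields both the coefficient $1$ of $\Loss_S^\theta(w)$ and the square-root term. Concentration inequalities thus become unnecessary, and the tools that remain are the expansion of a squared norm, the union bound and $1-x\le e^{-x}$. The effect is similar to that of small random subsets in combinatorial proofs of the Chernoff bound \cite{IK10,LL14}.

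The proof applies word for word in a separable Hilbert space. Counting slightly more carefully, it also improves the logarithm.

\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} remains true with $t_k=2k\ln\bigl(e(1+3m/k)\bigr)+\ln(1/\delta)$.
\end{theorem}

For $R/\sqrt m\le\theta\le R$, this replaces $\ln m$ in Theorem~\ref{thm:gkl} by $\ln(em\theta^2/R^2)$, and so recovers the optimal hard margin bound of \cite{LS25}. We do not recover the factor $\ln(e/\Loss_S^\theta(w))$ that \cite{LS25} obtain under the square root, and the constants in Theorem~\ref{thm:main} are larger than those of \cite{BG22}.

\section{Margin-Based Generalization Upper Bound}\label{sec:proof}
We now prove Theorem~\ref{thm:main}. Replace each labeled point $(x,y)$ by $z=yx/R$, so that $\D$ becomes a distribution on the unit ball. Replace each pair $(w,\theta)$ by $u=2Rw/\theta$. Then $\|u\|_2^2\le4(R/\theta)^2$, an error is a point with $\dotp{u}{z}\le0$, and a margin error is a point with $\dotp{u}{z}\le2$.

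\paragraph{Key Tools and Techniques.}
Suppose that $u$ makes $j$ margin errors on $S$, while its out-of-sample error exceeds $(j+2r)/m$. Then $r$ fresh points are all errors with probability at least $((j+2r)/m)^r$. When this happens, the perceptron finds a halfspace that contains the $r$ fresh points and at most $j$ others. That halfspace comes from a short list which does not depend on which of the $m+r$ points are the fresh ones. But a fixed set of $j+r$ points contains all the fresh ones with probability at most $((j+r)/m)^r$. The ratio of the two estimates is our tail bound.

\begin{definition}
For integers $k,r\ge1$ and $j\ge0$, let $\B(k,j,r)$ be the set of samples $S$ of size $m$ for which some vector $u$, called a \emph{witness}, satisfies\footnote{For fixed $u$ the condition on $S$ is open, so $\B(k,j,r)$ is open and hence measurable.}
\[
\|u\|_2^2\le k,\qquad
\bigl|\{z\in S:\dotp{u}{z}\le2\}\bigr|\le j,\qquad
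\Pr_{z\sim\D}[\dotp{u}{z}\le0]>\frac{j+2r}{m}\;.
\]
\end{definition}

\begin{lemma}\label{l:main}
$\displaystyle\Pr_{S\sim\D^m}[\B(k,j,r)]\le(3m)^k\,e^{-r^2/(j+2r)}$.
\end{lemma}

We first derive the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge1$ and $0\le j\le m$, let $r=r_{k,j}=\lceil 2t_k+\sqrt{jt_k}\,\rceil$. Then $r^2\ge2t_kr+r\sqrt{jt_k}\ge t_k(2r+j)$, so by Lemma~\ref{l:main} the event $\B(k,j,r_{k,j})$ has probability at most $(3m)^ke^{-t_k}=\delta(3m)^{-k}$. The sum of these bounds over all $k$ and $j$ is $\delta(m+1)/(3m-1)\le\delta$.

Suppose that none of these events occurs. Given $w$ and $\theta$, let $k=\lceil4(R/\theta)^2\rceil$ and $j=m\Loss_S^\theta(w)$. The vector $u=2Rw/\theta$ meets the first two conditions on a witness, so it fails the third. Since $t_k\ge2$,
\[
m\Loss_\D(w)\le j+2r_{k,j}\le j+4t_k+2\sqrt{jt_k}+2\le j+5t_k+2\sqrt{jt_k}\;.
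\]
Dividing by $m$ gives the theorem.
\end{proof}

The only geometric fact needed for the lemma is the following.

\begin{claim}\label{c:perceptron}
Let $z_1,\dots,z_n$ lie in the unit ball, and let $V$ be the set of all sums of $k$ terms, with repetitions allowed, from $\{0,\pm z_1,\dots,\pm z_n\}$. For every $u$ with $\|u\|_2^2\le k$ there is $v\in V$ such that $|\dotp{u-v}{z_i}|<1$ for all $i\in[n]$.
\end{claim}

\begin{proof}
Start from $v=0$. As long as some $z\in\{\pm z_1,\dots,\pm z_n\}$ has $\dotp{u-v}{z}\ge1$, add $z$ to $v$. In each step,
\[
\|u-v-z\|_2^2=\|u-v\|_2^2-2\dotp{u-v}{z}+\|z\|_2^2\le\|u-v\|_2^2-1\;.
\]
Initially $\|u-v\|_2^2\le k$, so the process stops after at most $k$ steps. Padding the sum with zeros shows that the final $v$ lies in $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:main}]
Write $\B=\B(k,j,r)$. We may assume $j+2r<m$, since otherwise $\B$ is empty. Let $n=m+r$, so that $2n+1\le3m$. Draw $(z_1,\dots,z_n)\sim\D^n$ and, independently, a uniformly random set $T\subseteq[n]$ of size $r$. Then $S=(z_i)_{i\notin T}$ and the held-out points $(z_i)_{i\in T}$ are independent, with distributions $\D^m$ and $\D^r$.

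Let $V$ be as in Claim~\ref{c:perceptron}, so $|V|\le(2n+1)^k\le(3m)^k$. For $v\in V$ let $C_v=\{i\in[n]:\dotp{v}{z_i}<1\}$. Let $\F$ be the event that
\[
T\subseteq C_v\quad\text{and}\quad|C_v|\le j+r\qquad\text{for some }v\in V.
\]

First condition on $z_1,\dots,z_n$. This fixes the sets $C_v$ and leaves $T$ uniform. A fixed set $C\subseteq[n]$ contains $T$ with probability $\binom{|C|}{r}/\binom{n}{r}\le(|C|/n)^r$. By a union bound, and since $n\ge m$,
\begin{equation}\label{eq:upper}
\Pr[\F]\le(3m)^k\left(\frac{j+r}{m}\right)^r.
\end{equation}

Now condition instead on a sample $S\in\B$, and fix a witness $u$ for it. With probability at least $((j+2r)/m)^r$, all $r$ held-out points have $\dotp{u}{z_i}\le0$. In that case, let $v\in V$ be the vector that Claim~\ref{c:perceptron} provides for $u$. Every $i\in T$ has $\dotp{v}{z_i}<1$, so $T\subseteq C_v$. Every $i\in C_v$ has $\dotp{u}{z_i}<2$, so $C_v$ contains at most $j$ indices outside $T$. Thus $\F$ occurs, and therefore
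\begin{equation}\label{eq:lower}
\Pr[\F]\ge\Pr[\B]\left(\frac{j+2r}{m}\right)^r.
\end{equation}

Comparing \eqref{eq:upper} with \eqref{eq:lower} gives
\[
\Pr[\B]\le(3m)^k\left(1-\frac{r}{j+2r}\right)^r\le(3m)^k\,e^{-r^2/(j+2r)}\;.
\]
This proves the lemma, and with it Theorems~\ref{thm:main} and~\ref{thm:gkl}.
\end{proof}

\section{Refined Upper Bound}
The proof of Theorem~\ref{thm:sharp} uses one more observation: the order of the terms in a sum does not matter.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $a=3m$ and $N_k=\binom{a+k}{k}\le\bigl(e(1+3m/k)\bigr)^k$. An element of $V$ is determined by a multiset of $k$ out of $2n+1$ symbols, so $|V|\le\binom{2n+k}{k}\le N_k$. Hence \eqref{eq:upper} and Lemma~\ref{l:main} hold with $N_k$ in place of $(3m)^k$.

Repeat the proof of Theorem~\ref{thm:main} with the new $t_k$, which is still at least $2$. The event $\B(k,j,r_{k,j})$ now has probability at most $N_ke^{-t_k}\le\delta/N_k$. The sum over $k$ telescopes:
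\[
\sum_{k\ge1}\frac1{N_k}=\frac{a}{a-1}\sum_{k\ge1}\left[\binom{a+k-1}{k}^{-1}-\binom{a+k}{k+1}^{-1}\right]=\frac1{a-1}\;.
\]
The total failure probability is therefore again at most $\delta(m+1)/(3m-1)\le\delta$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
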